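# Following the central path of a nonconvex quadratic program is PSPACE-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order interior-point methods approximate a path of local minimizers of a barrier function. We study the favorable case in which this path is analytic, starts at the analytic center, and has a positive definite barrier Hessian throughout. We prove that deciding where such a path ends is PSPACE-complete, already for a quadratic objective on a box. The hard instances have only three KKT points, all known in advance, and the limit is a strictly complementary global minimizer. It is also PSPACE-hard to decide whether the limit of such a path is a second-order stationary point or a strict saddle. Finally, we prove an unconditional lower bound. On certain box-constrained quadratic programs with $N$ variables and a single KKT point, every monotone short-step barrier method with the usual inner tolerance needs $2^{\Omega(N)}=\mu^{-\Omega(1)}$ iterations to halve the barrier parameter $\mu$.

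## 1 Introduction

This paper concerns interior-point methods (IPMs) for the nonlinear semidefinite optimization problem (NSDP)

$$
\text{minimize } f(x)\quad\text{subject to } X(x)\succeq O. \tag{1}
$$

Our lower bounds hold for its simplest nonconvex case, the box-constrained quadratic program (box QP)

$$
\text{minimize } f(x)=\tfrac12x^\top Qx+c^\top x\quad\text{subject to } x\in[0,1]^N, \tag{2}
$$

which corresponds to $X(x)=\operatorname{diag}(x_1,1-x_1,\dots,x_N,1-x_N)$.

An IPM approximately minimizes $\psi_\mu=f-\mu\log\det X$ for a decreasing sequence of parameters $\mu$, starting each minimization from the previous result. For convex QPs, the minimizers form the central path, and $O(\sqrt N)$ Newton steps suffice to halve $\mu$ [18, 19].

Arahata, Okuno, and Takeda [4] developed a second-order IPM for (1). Under their assumptions, its limit points are weak second-order stationary points (w-SOSPs), and they are second-order stationary points (SOSPs) when strict complementarity holds. Their complexity bound concerns a single value of $\mu$, and it deteriorates like $\mu^{-4}$ at fixed tolerances. This leaves two questions about the method as a whole. Can warm starts restore a polylogarithmic dependence on $1/\mu$? Can one predict whether the limit will be an SOSP?

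There are known obstacles. A branch of local minimizers can fold or bifurcate, its limit can be degenerate, and the problem itself can be hard. We show that removing all these obstacles does not make path following tractable. The logarithmic barrier can turn a trivial QP into a simulation of an arbitrary polynomial-space computation.

### 1.1 Contributions

Call the central path *regular* if it is a continuous curve of nondegenerate local minimizers of $\psi_\mu$, defined for all $\mu>0$.

1) *The limit of a regular central path.* Deciding whether a box QP has a regular central path that converges to a given nondegenerate vertex is PSPACE-complete (Theorem 4.3). Hardness holds even when regularity is promised and every w-SOSP is a strictly complementary global minimizer. Hence, unless NP = PSPACE, there is in general no short certificate of where the path ends.

2) *SOSPs versus w-SOSPs.* It is PSPACE-hard to distinguish a regular central path that ends at a strict local minimizer from one that ends at a w-SOSP that is not an SOSP (Theorem 4.4).

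3) *A worst-case lower bound with warm starts.* Monotone short-step methods can require $\mu^{-\Omega(1)}$ iterations to halve $\mu$, whatever search directions they use (Theorem 5.2). This covers the primal method of [4] with short-step updates of $\mu$.

The main observation is that $yy'-\mu\log y-\mu\log y'$ is minimized on the entire hyperbola $yy'=\mu$. At the scale $\sqrt\mu$, the barrier problem of a QP can therefore enforce the relation $zz'=1$, and through it arbitrary polynomial equations. This structure disappears from the QP itself.

### 1.2 Related works

**IPMs for nonconvex problems.** Bounds polynomial in the inverse accuracy are known for QPs [23], bound constraints [20], conic constraints [13], nonconvex inequalities [14], and NSDPs [4]. The local theory of the barrier path goes back to Fiacco and McCormick [10]. Gould and Toint [12] showed that strict local minimizers of barrier functions can converge to a point that is not an SOSP. We use their example in Theorem 4.4.

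**Hardness of stationarity.** Finding a KKT point of a box QP is CLS-complete [8], and finding a local minimizer of a QP over a polytope is NP-hard [2]. For general smooth objectives, finding an approximate constrained w-SOSP is PLS-complete [17]; see [24] for cubic and quadratic models. These results concern finding any solution, which is trivial for our instances.

**Hardness of following a path.** PSPACE-completeness is known for the outputs of homotopy methods for fixed points and games [11], and of the simplex method with Dantzig's rule [9]. The homotopy paths in [11] may reverse direction many times, whereas ours are analytic graphs over the parameter. Central paths of linear programs can require exponentially many segments [3], but only with data of exponential bit length. Our coefficients have $O(N)$ bits.

**Borrowed ideas.** Simulating computation by continuous motion is classical in motion planning [15, 21]. We also use reversible computation [5, 7], second-order reversible recurrences [22], and the replacement of multiplication by reciprocals [1]. Repeated angle doubling underlies Nesterov's Chebyshev–Rosenbrock function, for which Jarre [16] proved an exponential lower bound on monotone polygonal descent. There the long valley belongs to the objective. Here the barrier creates it.

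### 1.3 Notation and outline of the paper

We write $\mathbf 1$ for the all-ones vector and $e_1$ for the first unit vector. For problem (2), let

$$
F(x)=-\sum_{j=1}^N\log\big(x_j(1-x_j)\big),\qquad \psi_\mu=f+\mu F .
$$

The local norm is defined by $\|h\|_x^2=h^\top\nabla^2F(x)h$, and $\|\cdot\|_x^*$ is its dual. Constants in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ are absolute. A system of equations is *sparse* if each equation has $O(1)$ terms with coefficients of magnitude $O(1)$.

Section 2 defines regular central paths. Section 3 builds the instances, Section 4 determines their limits, and Section 5 proves the iteration bound. Section 6 discusses the scope of the results.

## 2 Optimality conditions and central paths

The sigma term of [4] vanishes for (2). Thus a KKT point is an *SOSP* if $h^\top Qh\ge0$ on the critical cone. It is a *w-SOSP* if this inequality holds for all $h$ supported on the coordinates with $0<x_j<1$.

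**Definition 2.1 (regular central path).** A *regular central path* is a continuous curve $x:(0,\infty)\to(0,1)^N$ such that $\nabla\psi_\mu(x(\mu))=0$ and $\nabla^2\psi_\mu(x(\mu))\succ O$. It has *margin* $\theta\in(0,1]$ if

$$
\mu^{-1}\nabla^2\psi_\mu(x(\mu))\succeq\theta\,\nabla^2F(x(\mu))\qquad\text{for all }\mu>0.
$$

For large $\mu$, the function $\psi_\mu$ is strictly convex. By the implicit function theorem, a regular central path is therefore unique and analytic if it exists. It tends to $\frac12\mathbf 1$ as $\mu\to\infty$.

The next lemma turns an approximate path into an exact one.

**Lemma 2.2 (correction).** Let $\hat x\in(0,1)^N$ and $\theta\in(0,1]$ satisfy

$$
\mu^{-1}\nabla^2\psi_\mu(\hat x)\succeq\theta\nabla^2F(\hat x),\qquad \varepsilon:=\mu^{-1}\|\nabla\psi_\mu(\hat x)\|^*_{\hat x}\le\theta^2/32 .
$$

Then $\psi_\mu$ has exactly one critical point $x$ with $\|x-\hat x\|_{\hat x}\le\theta/8$. This point satisfies

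$$
\|x-\hat x\|_{\hat x}\le2\varepsilon/\theta,\qquad \mu^{-1}\nabla^2\psi_\mu(x)\succeq\tfrac\theta2\nabla^2F(x).
$$

It depends continuously on $(\hat x,\mu,Q,c)$ as long as the hypotheses hold.

*Proof.* Let $t=\|x-\hat x\|_{\hat x}\le\theta/8$. Self-concordance of $F$ [19] gives

$$
(1-t)^2\nabla^2F(\hat x)\preceq\nabla^2F(x)\preceq(1-t)^{-2}\nabla^2F(\hat x).
$$

Since $\nabla^2f$ is constant, we have on this ball

$$
\mu^{-1}\nabla^2\psi_\mu(x)\succeq\tfrac{3\theta}4\nabla^2F(\hat x)\succeq\tfrac\theta2\nabla^2F(x).
$$

By strong convexity, the minimizer over the ball lies within $4\varepsilon/(3\theta)<\theta/8$ of $\hat x$. It is therefore the unique critical point in the ball. Continuity follows from the implicit function theorem. ∎

**Remark 2.3.** Suppose the path has margin $\theta$, and let $\mu_+=\mu/(1+\delta)$. At $\hat x=x(\mu)$, the function $\psi_{\mu_+}$ has margin at least $\theta-\delta$ and residual $\varepsilon\le\delta\sqrt N$. Lemma 2.2 thus applies for $\delta\le\theta^2/(128\sqrt N)$. So $O(\sqrt N/\theta^2)$ strongly convex subproblems suffice to halve $\mu$, and hard instances must have a very small margin.

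## 3 Proposed construction

We reduce from the following PSPACE-hard problem [5, 7].

> Given Boolean circuits for a permutation $\pi$ of $\{0,1\}^n$ and for $\pi^{-1}$, a string $a$, and an integer $k\ge1$ in unary, find the first bit of $\pi^{2^k}(a)$.

The version in [7] has an iteration count $T$ in binary and polynomial-time postprocessing. To obtain the form above, adjoin a counter modulo $2^k>T$. Apply $\pi$ during the first $T$ steps, add the postprocessed answer to a spare first bit in the next step, and then idle.

Let $\sigma=1$ if the required bit is $0$, and $\sigma=-1$ otherwise. With $G=\pi\oplus\pi^{-1}$, where $\oplus$ is bitwise addition modulo 2, the strings $a^l=\pi^l(a)$ satisfy

$$
a^{l+1}=a^{l-1}\oplus G(a^l). \tag{3}
$$

### 3.1 A nonsingular curve that computes

**Lemma 3.1 (quadratic system).** One can construct in polynomial time a sparse quadratic map $\Phi:\mathbb R^m\to\mathbb R^m$, with rational coefficients of $O(m)$ bits, that has the following property. There is a continuous curve $\xi:[0,1]\to[-2,2]^m$ with

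$$
\Phi(\xi(\tau))=\tau e_1,\qquad \|D\Phi(\xi(\tau))^{-1}\|\le2^{O(m)}.
$$

The point $\xi(0)\in\{0,\pm1\}^m$ is computable in polynomial time, and a designated coordinate of $\xi(1)$ equals $\sigma$.

*Proof.* Complex unknowns and equations stand for pairs of real ones. The system has three parts.

*Oscillator.* Impose

$$
t=\tau,\qquad u_0(1-it)=1+it,\qquad u_{j+1}\overline{u_j}=u_j\quad(0\le j\le k). \tag{4}
$$

Each $u_j$ has modulus one, and each equation in the last group doubles the angle. Hence $u:=u_{k+1}=e^{i\alpha}$, where $\alpha=2^{k+2}\arctan\tau$ increases from $0$ to $2^k\pi$.

*Switch.* For a small $\eta>0$, impose

$$
p_+-p_-=\operatorname{Im}u,\qquad(p_++\eta)(p_-+\eta)=\eta^2,\qquad U_\pm=p_\pm u. \tag{5}
$$

We take the real branch with $p_\pm+\eta>0$. Then $p_\pm$ differs from $p^0_\pm:=\max(\pm\sin\alpha,0)$ by at most $\eta$, and they coincide when $\sin\alpha=0$. The Jacobian of the first two equations with respect to $(p_+,p_-)$ has determinant $p_++p_-+2\eta\ge2\eta$.

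*Registers.* Introduce $A,B\in\mathbb C^n$. The bits $0$ and $1$ are represented by $1$ and $-1$. Attach to $B$ a NAND circuit for $G$, with one real unknown per wire. The input wires equal $(1-\operatorname{Re}B_j)/2$. The output of each gate equals one minus the product of its inputs. Denote the output wires by $G_j[B]$, and define $G_j[A]$ by a second copy of the circuit. Impose

$$
A_j^2=1+2iU_+G_j[B],\qquad B_j^2=1-2iU_-G_j[A]. \tag{6}
$$

We first solve the register equations with $U_\pm$ replaced by $p^0_\pm u$, starting from $A$ and $B$ that represent $a^0$ and $a^1$. On a half-turn with $\sin\alpha\ge0$, we have $B_j^2=1$. So $B$ is constant, and its wires carry their Boolean values. Since

$$
1+2i\sin\alpha\;e^{i\alpha}=e^{2i\alpha},
$$

the entry $A_j$ is constant if $G_j[B]=0$, and it rotates through the angle $\pi$ if $G_j[B]=1$. On the other half-turns, the registers exchange roles. Each half-turn therefore performs one step of (3), and $A$ represents $a^{2^k}$ at $\tau=1$. Throughout, $|A_j|=|B_j|=1$ and all wires lie in $[0,1]$.

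Consider the Jacobian of the register equations along this solution. When $\sin\alpha\ge0$, it is block triangular in the order $B$, the wires of $B$, $A$, the wires of $A$. When $\sin\alpha\le0$, we exchange $A$ and $B$. Its entries are bounded, and its diagonal blocks are $1$ or multiplication by $2A_j$ or $2B_j$. Its inverse thus has norm $2^{O(m)}$, independently of $\eta$.

Restoring the true $U_\pm$ changes the register equations and their Jacobian by $O(m\eta)$. Choose $\eta=2^{-C_0m}$ with $C_0$ a large integer. The Newton–Kantorovich theorem then gives a locally unique solution at distance at most $2^{O(m)}\eta\le1$ from the one above. It is continuous in $\tau$, and its inverse Jacobian still has norm $2^{O(m)}$. The two solutions coincide whenever $\sin\alpha=0$, in particular at $\tau=0$ and $\tau=1$.

The full Jacobian is block triangular in the order oscillator, switch, registers, which gives the bound on $D\Phi^{-1}$. The designated coordinate is $\operatorname{Re}A_1$. ∎

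### 3.2 Reduction to reciprocals

We group the coordinates of $z\in\mathbb R^{2P}$ into $P$ pairs $(z_j,z_j')$.

**Lemma 3.2 (reciprocal system).** One can construct in polynomial time an integer $P=\Theta(m)$, a sparse rational matrix $L\in\mathbb R^{P\times2P}$, and a sparse linear form $o$ with the following property. There is a curve $z:[0,1]\to[\frac12,2]^{2P}$ such that

$$
z_j(\tau)z_j'(\tau)=1,\qquad Lz(\tau)=\tau e_1,\qquad z(0)=\mathbf 1,\qquad o(z(1))=\sigma. \tag{7}
$$

The map $\Psi(z):=\big((z_jz_j'-1)_j,\,Lz\big)$ satisfies $\|D\Psi(z(\tau))^{-1}\|\le2^{O(P)}$, and the curve is $2^{O(P)}$-Lipschitz.

*Proof.* Put $d=(\xi-\xi(0))/16$, so that $|d_j|\le1/4$ along the curve. Since $\Phi(\xi(0))=0$, each component of $\Phi$ is a linear combination of the $d_j$ and of squares $\ell^2$, where $\ell$ has the form $d_j$ or $d_j+d_l$.

Introduce a pair with the linear equation $z_0=z_0'$, which forces $z_0=1$. For each $d_j$, introduce a pair whose first member is $z_0+d_j$, and regard $d_j$ as a linear form in $z$. For each occurrence of a square $\ell^2$, introduce three pairs, labeled here by $1,2,3$, with the equations

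$$
z_1=z_0+\ell,\qquad z_2=z_0-\ell,\qquad z_3=\tfrac12(z_1'+z_2'). \tag{8}
$$

The reciprocal relations give $z_3'=1-\ell^2$. Replacing $\ell^2$ by $z_0-z_3'$ makes every component of $\Phi$ a linear form in $z$.

These $m$ forms, together with the equations $z_0=z_0'$ and (8), give the rows of $L$. There are as many rows as pairs. All coordinates lie in $[\frac12,2]$, and they equal $1$ when $d=0$. If $\xi_j$ is the designated coordinate, we take $o=\xi_j(0)z_0+16d_j$.

In the linearized system, all unknowns other than $d$ can be eliminated successively, with pivots bounded away from zero. The remaining Schur complement is $16\,D\Phi$. This bounds $D\Psi^{-1}$. Differentiating (7) then gives the Lipschitz bound. ∎

### 3.3 The quadratic program

From now on, $K$ denotes a quantity of size $2^{O(P)}$ that may change between occurrences. It never depends on the parameter

$$
\lambda=2^{-CP}.
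$$

We choose the integer constant $C$ last, so that $K\sqrt\lambda$ is sufficiently small in each of the finitely many estimates below.

The variables are $y\in[0,1]^{2P}$, $v\in[0,1]^2$, and $s\in[0,1]$. Write $w=2s-1$ and define

$$
\begin{aligned}
f_0(y,v)&=\sum_jy_jy_j'+\tfrac12\|Ly-(v_2-v_1)e_1\|^2+\tfrac12\|v\|^2+\lambda v_1+\lambda^3v_2+\lambda^4\mathbf 1^\top y,\\
f(y,v,s)&=f_0(y,v)-\lambda^4w^2-\lambda^5w\,o(y).
\end{aligned} \tag{9}
$$

Up to an additive constant, this is a box QP with coefficients of $O(P)$ bits.

The central path will stay close to a multiple of $z(\tau)$, with $\tau$ controlled by $v_2-v_1$. As $\sqrt\mu$ decreases past $\lambda$, the clock $\tau$ moves from $0$ to almost $1$, and the computation runs. Near $\sqrt\mu=\lambda^2$, the variable $w$ records the answer. Near $\sqrt\mu=\lambda^3$, the clock returns toward $0$. The linear terms then bring $y$ and $v$ to the origin.

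## 4 Convergence of the central path

### 4.1 The path for a fixed output variable

For $\delta\ge0$, let $r(\mu,\delta)$ minimize $\frac12r^2+\delta r-\mu\log(r(1-r))$ over $(0,1)$. It is characterized by

$$
r^2+\delta r+\frac{\mu r}{1-r}=\mu. \tag{10}
$$

Consequently,

$$
r<\tfrac12,\qquad r\le\sqrt\mu,\qquad \delta r\le\mu,\qquad -1\le\partial r/\partial\delta<0. \tag{11}
$$

Define

$$
\hat v_1=r(\mu,\lambda),\quad \hat v_2=r(\mu,\lambda^3),\quad \rho=r(\mu,\lambda^4),\quad \tau=\frac{\hat v_2-\hat v_1}{\rho},\quad \hat y=\rho\,z(\tau).
$$

Since $\hat v_1<\hat v_2<\rho$, we have $\tau\in(0,1)$.

**Lemma 4.1 (uniform tracking).** For each $\mu>0$ and $w\in(-1,1)$, the barrier function of (9), regarded as a function of $(y,v)$, has a critical point $Y(\mu,w)$ within local distance $K\lambda$ of $(\hat y,\hat v)$. This point depends smoothly on $(\mu,w)$, and the Hessian in $(y,v)$ has margin at least $1/K$ there.

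*Proof.* We check the hypotheses of Lemma 2.2 at $(\hat y,\hat v)$. Lemma 3.2 and (11) give

$$
\|\hat y-\rho\mathbf 1\|_\infty\le K\rho\tau=K(\hat v_2-\hat v_1)\le K\min\{\lambda,\ \mu/\lambda^3\}. \tag{12}
$$

In particular, every coordinate of $\hat y$ is at most $3/4$.

*Gradient.* The squared penalty in (9) vanishes at $(\hat y,\hat v)$, so the gradient in $v$ is zero. Let $\hat y_j$ be any coordinate of $\hat y$, and let $o_j$ be the corresponding coefficient of $o$. Using $\hat y_j\hat y_j'=\rho^2$ and subtracting equation (10) for $\rho$, we obtain

$$
\frac{\hat y_j}{\mu}\frac{\partial\psi_\mu}{\partial y_j}
=(\hat y_j-\rho)\left(\frac{\lambda^4}{\mu}+\frac1{(1-\hat y_j)(1-\rho)}\right)-\frac{\lambda^5w\,o_j\hat y_j}{\mu}.
$$

By (12), the first term has magnitude at most $K\lambda$. The second is $O(\lambda)$ because $\lambda^4\rho\le\mu$. Hence the residual in Lemma 2.2 is at most $K\lambda$, uniformly in $\mu$ and $w$.

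*Hessian.* Let $(h,g)$ be a direction in the variables $(y,v)$. Let $\tilde h$ be the coordinatewise quotient $h/\hat y$, and put $\varkappa=\rho^2/\mu\in(0,1]$. Define

$$
R=\rho^{-1}\Big(D\Psi(z(\tau))h-\big(0,(g_2-g_1)e_1\big)\Big),\qquad
S=\|(h,g)\|^2_{(\hat y,\hat v)}-\|\tilde h\|^2 .
$$

Then $S\ge\|g\|^2/\rho^2$, because $\hat v_1,\hat v_2\le\rho$. The first $P$ entries of $R$ are $\tilde h_j+\tilde h_j'$. Moreover,

$$
2h_jh_j'/\mu=\varkappa\big((\tilde h_j+\tilde h_j')^2-\tilde h_j^2-\tilde h_j'^2\big).
$$

The value $H$ of the quadratic form $\mu^{-1}\nabla^2\psi_\mu$ at $(h,g)$ therefore satisfies

$$
H\ge\varkappa\|R\|^2+(1-\varkappa)\|\tilde h\|^2+S .
$$

The bound on $D\Psi^{-1}$ gives $\|\tilde h\|^2\le K(\|R\|^2+S)$. Thus each of $\varkappa\|\tilde h\|^2$, $(1-\varkappa)\|\tilde h\|^2$, and $S$ is at most $KH$. Their sum is $\|(h,g)\|^2_{(\hat y,\hat v)}$, so the margin is at least $1/K$.

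Lemma 2.2 now applies for all $\mu$ and $w$. Smoothness follows from the implicit function theorem. ∎

### 4.2 Convergence to a global minimizer

**Theorem 4.2 (the limit encodes the answer).** The box QP (9) has the following properties.

1. Its KKT points are $(0,0,s)$ with $s\in\{0,\frac12,1\}$. The two vertices are strictly complementary global minimizers. The third point is not a w-SOSP.
2. It has a regular central path with margin $\Omega(\lambda^3)$. The path converges to the vertex $(0,0,(1+\sigma)/2)$, and $1-w^2=O(\mu/\lambda^4)$ along it.

*Proof of (1).* At a KKT point, the derivative along the feasible direction $(-y,-v,0)$ is nonnegative. Hence $y^\top\nabla_yf+v^\top\nabla_vf\le0$.

For fixed $w$, the quadratic part of $f$ in $(y,v)$ is nonnegative on the orthant, and every coefficient of the linear part is positive. The preceding inequality therefore forces $(y,v)=0$. What remains is to minimize $-\lambda^4w^2$ on $[-1,1]$, and the assertions follow.

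*Proof of (2).* Let $\phi(w)$ be the value of $\psi_\mu/\mu$ at $(Y(\mu,w),s)$, and let $y(\mu,w)$ be the $y$-part of $Y(\mu,w)$. Put

$$
\kappa=\lambda^4/\mu,\qquad b(w)=\lambda^5o(y(\mu,w))/\mu,\qquad \bar b=\lambda^5\rho/\mu\le\lambda .
$$

Since $Y(\mu,w)$ is a critical point,

$$
\phi'(w)=2w\Big(\frac1{1-w^2}-\kappa\Big)-b(w).
$$

The form $o$ has dual local norm $O(\rho)$. Differentiating the equations for $Y$ with respect to $w$ and using the margin from Lemma 4.1, we get

$$
\|\partial_wY\|_Y\le K\bar b,\qquad |b|=O(\bar b),\qquad |b'|\le K\bar b^2. \tag{13}
$$

Suppose that $\kappa\in[\frac12,2]$. Then (10) gives $\rho=\Theta(\lambda^2)$. By (11), $\hat v_1=O(\lambda^3)$ and $\rho-\hat v_2\le\lambda^3$. Hence $\tau=1-O(\lambda)$, and Lemmas 3.2 and 4.1 yield

$$
|b(w)/\bar b-\sigma|\le K\lambda,\qquad \bar b=\Theta(\lambda^3)\qquad(\tfrac12\le\kappa\le2). \tag{14}
$$

Assume $\sigma=1$. The other case follows by reversing the signs of $w$ and $b$. Let $\Gamma(w)=2(1+w^2)/(1-w^2)^2$ be the second derivative of the barrier in $w$. For $w>0$, put $J(w)=\phi'(w)/w$, so that

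$$
wJ'(w)=\frac{4w^2}{(1-w^2)^2}+\frac{b(w)}w-b'(w). \tag{15}
$$

At a zero of $J$, expression (15) equals $\phi''(w)$. We select a critical point $w(\mu)$ in three ranges.

- If $\kappa\le\frac12$, then $\phi''=\Gamma-2\kappa-b'\ge\Gamma/4$. We take the unique critical point in $(-1,1)$.
- If $\frac12\le\kappa\le2$, then (13) and (14) give $b/w-b'\ge\bar b/4$ on $(0,1)$. So $J$ increases from $-\infty$ to $+\infty$ there, and we take its unique zero.
- If $\kappa\ge2$, then $J(\frac12)=\frac83-2\kappa+O(\lambda)<0$. On $[\frac12,1)$, expression (15) is $\Omega(\Gamma)$, and $J$ tends to $+\infty$. We take the unique zero in this interval.

The choices agree at $\kappa=\frac12$ and $\kappa=2$ by uniqueness. In every range,

$$
\phi''(w(\mu))\ge\Omega(\lambda^3)\,\Gamma(w(\mu)).
$$

By the implicit function theorem, $w(\mu)$ is continuous. Together with $Y(\mu,w(\mu))$, it gives a curve of critical points of $\psi_\mu$.

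Consider a direction $(\Delta Y,\Delta w)$. The full Hessian form of $\psi_\mu/\mu$ equals the form of its $(y,v)$-block at $\Delta Y-\Delta w\,\partial_wY$, plus $\phi''\cdot(\Delta w)^2$. Since $\|\partial_wY\|_Y\le1$ and $\Gamma\ge2$, the full margin is $\Omega(\lambda^3)$.

For $\kappa\ge2$, the equation $J=0$ gives $1/(1-w^2)=\kappa+O(\lambda)$. This proves the bound on $1-w^2$, which is trivial for $\kappa\le2$. It also shows that $w(\mu)\to1$ as $\mu\to0$. Finally, every coordinate of $Y$ is $O(\sqrt\mu)$. ∎

**Theorem 4.3 (PSPACE-completeness).** The following problem is PSPACE-complete. Given a rational box QP and a vertex $\bar x$ at which no partial derivative of $f$ vanishes, decide whether a regular central path exists and converges to $\bar x$.

The problem remains PSPACE-hard when the path is promised to be regular and the QP has property (1) of Theorem 4.2.

*Proof.* Hardness follows from Theorem 4.2. For membership, put $t=\mu/(1+\mu)$ and

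$$
W_j(x,t)=(1-t)x_j(1-x_j)\,\partial_jf(x)-t(1-2x_j).
$$

For $0<t<1$, the zeros of $W$ in the box are exactly the critical points of $\psi_\mu$. At such a zero, $D_xW$ is a positive diagonal matrix times $\nabla^2\psi_\mu$. Consider

$$
\mathcal S=\{(x,t,Z):x\in[0,1]^N,\ t\in[0,1],\ W(x,t)=0,\ Z\,D_xW(x,t)=I\}.
$$

This set has a description of polynomial size and bounded degree. It contains one rational point over $(\frac12\mathbf 1,1)$ and one over $(\bar x,0)$, since $D_xW$ is diagonal and invertible at both.

A regular central path converging to $\bar x$ joins these two points in $\mathcal S$. Conversely, suppose they lie in one connected component, and join them by an arc. By the implicit function theorem, $t$ is locally injective on $\mathcal S$, so it is strictly monotone on the arc. The arc is therefore a graph over $[0,1]$. Along it, $\nabla^2\psi_\mu$ is nonsingular for all $\mu$ and positive definite for large $\mu$. So the arc is a regular central path converging to $\bar x$.

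Deciding whether two given rational points lie in the same connected component of such a semialgebraic set is in PSPACE, by Canny's theorem [6]. ∎

### 4.3 Convergence to SOSPs

**Theorem 4.4 (SOSP or saddle).** Given a rational box QP that has a regular central path, it is PSPACE-hard to distinguish the following cases:

- the path converges to a strictly complementary strict local minimizer;
- the path converges to a w-SOSP that is not an SOSP.

*Proof.* Following Gould and Toint [12], let $Q_0=I-\frac18dd^\top$ with $d=(3,-1,-1,-1)^\top$. Then

$$
Q_0\mathbf 1=\mathbf 1,\qquad Q_0\succeq-\tfrac12I,\qquad (Q_0)_{11}=-\tfrac18 .
$$

Add variables $q\in[0,1]^4$ to (9), and use the objective

$$
\tilde f=f(y,v,s)+\tfrac12q^\top Q_0q+\lambda^9s\,\mathbf 1^\top q .
$$

As an approximate path, take the path of Theorem 4.2 together with $q=r\mathbf 1$, where $r=r(\mu,\lambda^9s(\mu))$.

The gradient of the new barrier function vanishes there, except in the coordinate $s$. The $q$-block of the Hessian has margin $1/2$, because $r^2\le\mu$. After division by $\mu$, both the remaining gradient and the mixed $(s,q)$-block have local norm

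$$
O\big(\lambda^9r(1-w^2)/\mu\big)=O\big(\lambda^9\mu^{-1/2}\min\{1,\mu/\lambda^4\}\big)=O(\lambda^7).
$$

Hence Lemma 2.2 applies for all $\mu$ with $\theta=\Theta(\lambda^3)$. It gives a regular central path within local distance $O(\lambda^4)$ of the approximate one. The approximate path converges to a vertex, so the two paths have the same limit, namely $(y,v,q)=0$ and $s=(1+\sigma)/2$.

If $\sigma=1$, then $\tilde f$ has a positive derivative along every edge leaving this vertex. This is the first case. If $\sigma=-1$, the vertex is a KKT point without free coordinates, hence a w-SOSP. Along the edge $q=q_1e_1$, the objective changes by $-q_1^2/16$, so the vertex is not an SOSP. ∎

## 5 Worst-case iteration complexity

We now consider algorithms that need not stay on the path. They may use arbitrary search directions and unlimited computation.

**Definition 5.1 (monotone short-step method).** Fix $\gamma>0$. A *monotone short-step method* maintains an interior point $x$ and a parameter $\mu$. Each iteration has one of two types.

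- **Descent.** Keep $\mu$ and move to an interior point $x_+$ with $\psi_\mu(x_+)\le\psi_\mu(x)$. On the segment $[x,x_+]$, the function $\psi_\mu$ must not exceed $\psi_\mu(x)+\gamma\mu$.
- **Update.** Keep $x$ and replace $\mu$ by a value in $[(1-\gamma/\sqrt N)\mu,\mu]$. This is allowed only if

$$
\|\nabla\psi_\mu(x)\|\le\mu^{3/4}\big(1+\mu\|X(x)^{-1}\|_{\rm F}\big). \tag{16}
$$

For small $\mu$, test (16) is weaker than the usual inner tolerance $O(\mu)$. The gradient and negative-curvature steps of the primal method in [4] are descent iterations, because the descent estimates there also apply to shorter steps. For small $\mu$, that method therefore belongs to this class when it uses the gradient tolerance $\mu$ and short-step updates.

**Theorem 5.2 (exponential cost of halving $\mu$).** There is an absolute constant $\gamma>0$ with the following property. For every $k\ge1$, there is a box QP with $N=\Theta(k)$ variables and coefficients of $O(k)$ bits, and a value $\mu_0=2^{-\Theta(k)}$, such that:

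1. the origin is the only KKT point, and it is strictly complementary;
2. the central path is regular;
3. every monotone short-step method started at $(x(\mu_0),\mu_0)$ performs at least $2^k/16$ descent iterations before it reaches $\mu\le\mu_0/2$.

*Proof.* Apply the construction of Lemma 3.2 to the oscillator (4) alone, and take the objective $f_0$ in (9). Then $N=2P+2=\Theta(k)$. Assertions (1) and (2) follow from the proofs of Theorem 4.2(1) and Lemma 4.1 with $w=0$. Put $\mu_0=\lambda^2$. For (3), it suffices to consider $\mu\in[\mu_0/4,\mu_0]$.

*Step 1: rescaling.* Write $(y,v)=\sqrt\mu\,(z,\nu)$ and $\omega=\lambda/\sqrt\mu\in[1,2]$. Let $\chi(t)=t-1-\log t$. Let $g_\omega(t)$ be $\frac12t^2+\omega t-\log t$ minus its minimum value, which is attained at

$$
t_\omega=\tfrac12\big(\sqrt{\omega^2+4}-\omega\big).
$$

Up to a constant depending on $\mu$, the function $\psi_\mu/\mu$ is the sum of

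$$
E=\sum_j\chi(z_jz_j')+\tfrac12\|Lz-(\nu_2-\nu_1)e_1\|^2+g_\omega(\nu_1)+g_0(\nu_2)
$$

and a nonnegative remainder. The remainder consists of the terms with $\lambda^3$ and $\lambda^4$ and the barriers of the upper bounds. When all coordinates of $(z,\nu)$ are at most $3$, the remainder and its gradient in $(z,\nu)$ are $O(N\lambda)$.

*Step 2: points with small $E$.* Suppose $E\le\delta^2$, where $\delta$ is a small absolute constant. All terms of $E$ are nonnegative. So each reciprocal relation and each linear equation holds with error $O(\delta)$, and

$$
\nu_1=t_\omega+O(\delta),\qquad \nu_2=1+O(\delta),\qquad z_0=1+O(\delta).
$$

In (8), positivity and $z_1+z_2=2+O(\delta)$ give $z_3'=z_1z_2+O(\delta)=1-\ell^2+O(\delta)$. Hence each equation of (4) holds with error $O(\delta)$, with $\tau=1-t_\omega$.

We read off $u_j$ as a complex linear form in $z$, using $z_0$ in place of the constant $1$. Induction on $j$ gives

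$$
u_0=e^{2i\arctan(1-t_\omega)}+O(\delta),\qquad u_{j+1}=u_j/\overline{u_j}+O(\delta),\qquad |u_j|=1+O(\delta). \tag{17}
$$

The constants do not grow with $j$, because $u_j/\overline{u_j}$ has modulus exactly one. It follows that all coordinates of $(z,\nu)$ lie in $[\frac13,3]$.

Consider the Jacobian of the map

$$
(z,\nu)\mapsto\big(\Psi(z)-(0,(\nu_2-\nu_1)e_1),\ \nu\big).
$$

Order the unknowns as $\nu$, the constant pair, $t,u_0,\dots,u_{k+1}$, and group the auxiliary pairs with the equation they serve. The Jacobian is then block triangular, with bounded entries and blocks of bounded size.

Each diagonal block is within $O(\delta)$ of its value at an exact solution of that single stage. Its inverse is therefore bounded, and the inverse of the whole Jacobian has norm at most $K$. The function $E$ is a sum of univariate functions of the components of this map, each with a nondegenerate minimum of value zero. Thus

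$$
E\le K\|\nabla E\|^2\qquad\text{whenever }E\le\delta^2. \tag{18}
$$

*Step 3: $E$ stays small.* We claim that each run of iterations with fixed $\mu$ begins with $E\le O(\gamma^2)+K\lambda$. For the first run, this follows from Lemma 4.1 and (10).

Suppose the claim holds for some run. By the descent rule and the nonnegativity of the remainder,

$$
E\le O(\gamma^2)+\gamma+K\lambda\le\delta^2
$$

on every segment of that run, provided $\gamma$ is a sufficiently small constant.

At the next update, (16) gives $\|\nabla E\|\le2\mu^{1/4}+O(N\lambda)$. So $E\le K\lambda$ by (18). The update multiplies $(z,\nu)$ and $\omega$ by $1+O(\gamma/\sqrt N)$. It changes each product $z_jz_j'$, as well as $\nu_1-t_\omega$ and $\nu_2$, by $O(\gamma/\sqrt N)$. It only rescales the linear residual. The next run therefore begins with $E\le O(\gamma^2)+K\lambda$, as claimed.

*Step 4: counting turns.* By Step 3, (17) holds along the entire polygon traced by the method. Choose continuous arguments of the $u_j$ along this polygon. Updates do not change them, since they multiply each $u_j$ by a positive number. Let $\Delta_j$ be the total change of the argument of $u_j$.

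The parameter $\omega$ increases from $1$ to at least $\sqrt2$. Hence

$$
\Delta_0\ge2\arctan(1-t_{\sqrt2})-2\arctan(1-t_1)-O(\delta)\ge0.16-O(\delta).
$$

By (17) and continuity, $|\Delta_{j+1}-2\Delta_j|=O(\delta)$. For sufficiently small $\delta$, this gives

$$
\Delta_{k+1}\ge2^{k+1}\big(\Delta_0-O(\delta)\big)\ge2^{k+1}/10 .
$$

During one descent iteration, $u_{k+1}$ moves along a straight segment that avoids zero, so its argument changes by less than $\pi$. At least $2^{k+1}/(10\pi)>2^k/16$ descent iterations are therefore needed. ∎

## 6 Discussion and conclusion

For convex problems, the central path leads to polynomial-time algorithms. For nonconvex box QPs, its limit is PSPACE-complete to determine, even when the path never meets negative curvature and the problem has no spurious second-order points. The hardness carries over to every class of NSDPs that contains (2). Theorem 5.2 also shows that the polynomial dependence on $1/\mu$ in bounds such as that of [4] cannot be removed by warm starts and short steps.

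These results concern the exact path and the methods of Definition 5.1. Our QPs are easy to solve directly, and a method with long updates or looser centering may leave the path and avoid the computation. The construction also relies on an exponentially small margin, in line with Remark 2.3. It remains open whether random barrier weights, or a random perturbation of the objective, make regular central paths tractable.
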